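# A Short Proof of the Must/Can Fixed-Point Theorem for Knowledge-based Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a knowledge-based program the reachable states determine what the agents know, and what they know determines which states are reachable. Knapp, Mühlberger, and Reus approximate this circular definition by a lower (must) and an upper (can) transition relation, and show that the resulting interpretation is monotone and has a least fixed point. We give a short, self-contained proof for arbitrary state spaces and accessibility relations. Following the bilattice method of Fitting and of Denecker, Marek, and Truszczyński, we allow the lower bound to exceed the upper one. The interpretation then commutes with swapping the bounds, so that one induction on formulae and the Knaster–Tarski argument replace negation normal forms, directed completeness, and Pataraia's theorem. The proof also covers rule systems and CTLK guards. An accompanying claim, that the bounds of a fixed point coincide for synchronous programs, fails as stated in the original preprint. For epistemic guards, we prove that they coincide when the upper bound is itself synchronous.

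## 1 Introduction

The guards of a knowledge-based program [7] may test what an agent knows. An agent knows a fact if it holds in every reachable state that the agent considers possible. Evaluating a guard therefore presupposes the very executions that the program is meant to define.

Take an agent $a$ who cannot observe a variable $x$, initially $0$, and who runs

$$\textbf{if}\ \ \mathsf K_a\, x\neq 1\ \rightarrow\ x\gets 1\ \ \textbf{fi}$$

If $x=1$ is unreachable, the guard holds and $x=1$ is reached. If it is reachable, the guard fails and it is not reached. The program has no solution, but it does have a stable pair of bounds: no step must be taken, and the assignment can be taken.

The main theorem of Knapp, Mühlberger, and Reus [10, Sect. 4] says that every program has a least such pair. Reinterpreting the program over a lower and an upper bound is a monotone operation with a least fixed point, and this fixed point encloses all solutions. The obstacle to a direct proof is that pairs whose lower bound lies below their upper bound do not form a lattice: two incompatible pairs have no join.

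*Related Work.* Fagin et al. [7] give sufficient conditions, synchronicity among them, for a program to have a unique solution. De Haan et al. [3] assign a meaning to every program by non-monotone iteration. The must/can interpretation of [10] is modelled on Berry's semantics of Esterel [1]. Its fixed-point theorem is proved there by three inductions on formulae. The first shows that positive and negative satisfaction exclude each other, the second translates both into a third relation on negation normal forms, and the last shows that this relation is preserved under refinement [10, Lems. 2–4]. The pairs of bounds are then shown to be directed complete, and Pataraia's fixed-point theorem is invoked.

The method we use instead is an established one. Fitting [8,9] exploits the symmetry of bilattices to obtain consistent fixed points, and Denecker, Marek, and Truszczyński [5] develop this into approximation fixpoint theory. Closest to our argument is their work on single-agent autoepistemic logic. Having first used consistent pairs only [4], they admit inconsistent ones, define a valuation that exchanges the bounds at each negation, and obtain a consistent least "Kripke–Kleene" fixed point [6, Sect. 2]. Cramer et al. [2] treat a multi-agent autoepistemic logic. These works do not address the reachable states of programs. To our recollection, the conference version of [10] notes the connection between its rule systems and Kripke–Kleene fixed points. Our comparisons and numbering refer to the preprint of January 2023.

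*Contributions.* After fixing notation (Sect. 2), we show that the clauses of [10], left unchanged but read for arbitrary pairs, already have the bilattice symmetry: "can" is "must" with the bounds swapped (Sect. 3.1). No auxiliary valuation or normal form is required. The least fixed point then exists in a complete lattice, and its bounds are correctly ordered because it lies below its own swap (Sect. 3.2). This lattice argument is the known one, and we prove it in full. We next give a counterexample to the separate synchronicity lemma of [10], together with a corrected statement (Sect. 3.3). Rule systems and temporal guards follow in Sect. 4. The proofs are in the appendices, and App. A alone establishes the main theorem.

## 2 Epistemic Transition Structures and Knowledge-based Programs

Fix sets $P$ of propositions and $A$ of agents. Fix also a *state basis*, consisting of a set $S$ of states, relations $E_a\subseteq S\times S$ for $a\in A$, a labelling $L\colon S\to\wp P$, and initial states $S_0\subseteq S$. Nothing is assumed to be finite, and the $E_a$ need not be equivalences.

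An *epistemic transition structure* adds a relation $T\subseteq S\times S$ to this basis, and we identify it with $T$. Let $S_k(T)$ be the set of states reachable from $S_0$ in at most $k$ steps of $T$, and put

$$S_\omega(T)=\bigcup_{k\geq0}S_k(T),\qquad E_a^T(s)=\{s'\in S_\omega(T)\mid (s,s')\in E_a\}.$$

Both sets grow with $T$. The *epistemic formulae* are

$$\varphi::=p\mid\mathrm{false}\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\mathsf K_a\varphi .$$

For $s\in S_\omega(T)$, satisfaction $T,s\models\varphi$ reads propositions off $L$, treats the connectives classically, and makes $\mathsf K_a\psi$ true iff $T,s'\models\psi$ for all $s'\in E_a^T(s)$.

A knowledge-based program is represented by an *epistemically guarded transition system* $\Gamma$. Over the fixed basis, this is a set $\mathcal T$ of actions $\varphi\supset B$, each with a formula $\varphi$ as guard and a relation $B\subseteq S\times S$. Its interpretation over $T$ is

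$$\Gamma^T=\bigcup_{(\varphi\supset B)\in\mathcal T}\{(s,s')\in B\mid s\in S_\omega(T)\text{ and }T,s\models\varphi\}.$$

A *solution* of $\Gamma$ is a $T$ with $\Gamma^T=T$.

## 3 Must/Can Interpretation by Symmetry

We first recall the definitions of [10, Sect. 4.1], dropping the requirement that the bounds be ordered. We then derive the fixed-point theorem, and finally ask when the two bounds meet.

### 3.1 Must/Can Pairs

A *pair over* a set $U$ is any $Y=(Y_\mu,Y_\nu)$ with $Y_\mu,Y_\nu\subseteq U$. It is *consistent* if $Y_\mu\subseteq Y_\nu$, and *decided* if $Y_\mu=Y_\nu$. Pairs are ordered by

$$Y\sqsubseteq Z\iff Y_\mu\subseteq Z_\mu\text{ and }Y_\nu\supseteq Z_\nu .$$

They form a complete lattice: a meet intersects the first components and unites the second ones, and a join does the opposite. The *swap* $Y^*=(Y_\nu,Y_\mu)$ satisfies

$$Y^{**}=Y,\qquad Y\sqsubseteq Z\iff Z^*\sqsubseteq Y^*,\qquad Y\text{ is consistent}\iff Y\sqsubseteq Y^*. \tag{1}$$

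The *must/can transition structures* of [10] are the consistent pairs over $S\times S$. For any pair $Y$ over $S\times S$ and any $s\in S$, *positive* and *negative satisfaction* are given by the following table.

| $\varphi$ | $Y,s\models_{\mathrm p}\varphi$ | $Y,s\models_{\mathrm n}\varphi$ |
|---|---|---|
| $p$ | $p\in L(s)$ | $p\notin L(s)$ |
| $\mathrm{false}$ | never | always |
| $\neg\psi$ | $Y,s\models_{\mathrm n}\psi$ | $Y,s\models_{\mathrm p}\psi$ |
| $\psi_1\wedge\psi_2$ | $Y,s\models_{\mathrm p}\psi_i$ for both $i$ | $Y,s\models_{\mathrm n}\psi_i$ for some $i$ |
| $\mathsf K_a\psi$ | $Y,s'\models_{\mathrm p}\psi$ for all $s'\in E_a^{Y_\nu}(s)$ | $Y,s'\models_{\mathrm n}\psi$ for some $s'\in E_a^{Y_\mu}(s)$ |

The *constructive interpretation* of $\Gamma$ over $Y$ is the pair $\Gamma^Y$ with

$$
\begin{aligned}
(\Gamma^Y)_\mu&=\bigcup_{(\varphi\supset B)\in\mathcal T}\{(s,s')\in B\mid s\in S_\omega(Y_\mu)\text{ and }Y,s\models_{\mathrm p}\varphi\},\\
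(\Gamma^Y)_\nu&=\bigcup_{(\varphi\supset B)\in\mathcal T}\{(s,s')\in B\mid s\in S_\omega(Y_\nu)\text{ and }Y,s\not\models_{\mathrm n}\varphi\}.
\end{aligned}\tag{2}
$$

In [10] the table is used only for consistent $Y$ and $s\in S_\omega(Y_\nu)$. In that case its recursion never leaves $S_\omega(Y_\nu)$, so on must/can transition structures (2) is exactly the operator of [10].

On the larger domain, each of the two satisfaction relations is obtained from the other by negating and swapping:

**Lemma 1.** *For all formulae $\varphi$, states $s\in S$, and pairs $Y,Z$ over $S\times S$:*

*(a) $Y,s\models_{\mathrm n}\varphi$ if, and only if, $Y^*,s\not\models_{\mathrm p}\varphi$.*

*(b) If $Y\sqsubseteq Z$ and $Y,s\models_{\mathrm p}\varphi$, then $Z,s\models_{\mathrm p}\varphi$.*

### 3.2 The Least Constructive Fixed Point

By Lemma 1, the two lines of (2) are a single monotone map, evaluated once at $Y$ and once at $Y^*$. The fixed points of such an operator are closed under swapping. The least one therefore lies below its swap, which by (1) is consistency. This is the argument of [5,8,9]:

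**Proposition 1.** *Let $F$ map pairs over $U$ to subsets of $U$ such that $Y\sqsubseteq Z$ implies $F(Y)\subseteq F(Z)$. Then $\Phi(Y)=(F(Y),F(Y^*))$ is monotone, preserves consistency, and has a least fixed point, which is consistent.*

We obtain the theorem of Knapp, Mühlberger, and Reus in parts (a) and (b) below. Parts (c) and (d) are the consequences drawn from it in [10, Sects. 4.2, 4.3].

**Theorem 1.** *Let $\Gamma$ be any epistemically guarded transition system.*

*(a) $Y\mapsto\Gamma^Y$ is a monotone map of the must/can transition structures into themselves.*

*(b) This map has a least fixed point $\mu\Gamma$.*

*(c) Every solution $T$ of $\Gamma$ satisfies $(\mu\Gamma)_\mu\subseteq T\subseteq(\mu\Gamma)_\nu$. If $\mu\Gamma$ is decided, then $\Gamma$ has exactly one solution.*

*(d) The transfinite sequence $V_0=(\emptyset,S\times S)$, $V_{\alpha+1}=\Gamma^{V_\alpha}$, and $V_\lambda=\bigsqcup_{\alpha<\lambda}V_\alpha$ at limits consists of must/can transition structures and reaches $\mu\Gamma$.*

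*Example 1.* The program of the introduction has $S=\{u_0,u_1\}$, $S_0=\{u_0\}$, and $E_a=S\times S$, with a proposition $p$ true at $u_1$ only. Its one action is $\mathsf K_a\neg p\supset B$ for $B=\{(u_0,u_1)\}$. Constructive interpretation exchanges $(\emptyset,\emptyset)$ and $(B,B)$, so there is no solution. Its fixed points are $\mu\Gamma=(\emptyset,B)$ and the inconsistent swap $(B,\emptyset)$. ∎

### 3.3 Decided Fixed Points and Synchronicity

The *depth* of $s\in S_\omega(T)$ is the least $k$ with $s\in S_k(T)$. As in [10, Sect. 3.4], $T$ is *synchronous* if any two reachable states related by some $E_a$ have the same depth, and $\Gamma$ is *synchronous* if every $\Gamma^T$ is. Lemma 5 of [10] asserts that all consistent fixed points of a synchronous $\Gamma$ are decided. Theorem 1 does not depend on this assertion, which needs a further hypothesis.

*Example 2.* Keep the basis and the relation $B$ of Example 1, and add a proposition $q$ that is also true at $u_1$ only. Let $\Gamma$ have the single action

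$$(\neg\mathsf K_a\neg p\wedge\mathsf K_a\neg q)\supset B .$$

Over any $T$, the first conjunct says that $u_1$ is reachable and the second that it is not. Hence $\Gamma^T=\emptyset$ for all $T$, and $\Gamma$ is synchronous.

Now let $Y$ be $(\emptyset,S\times S)$ or $(\emptyset,B)$. Then $S_\omega(Y_\mu)=\{u_0\}$ and $S_\omega(Y_\nu)=S$. At $u_0$, each conjunct is therefore satisfied neither positively nor negatively, and the same holds for the guard. Thus $\Gamma^Y=(\emptyset,B)$ in both cases, and $\mu\Gamma=(\emptyset,B)$ is undecided. The proof in [10] uses the inclusion $S_\omega(Y_\nu)\subseteq S_\omega(\Gamma^{Y_\mu})$, which fails here. ∎

The upper bound need not be of the form $\Gamma^T$, so it need not inherit synchronicity from $\Gamma$. When it is synchronous, an induction over time in the manner of [7] applies:

**Proposition 2.** *Let $\Gamma$ be an epistemically guarded transition system and $Y=\Gamma^Y$ a must/can transition structure. If $Y_\nu$ is synchronous, then $Y$ is decided. If $\Gamma$ is synchronous, the converse holds too.*

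This covers programs with a round counter visible to all agents. Suppose $c\colon S\to\mathbb N$ is $0$ on $S_0$, increases by $1$ along every transition of every action, and agrees on $E_a$-related states. Then each state $s$ reachable in $Y_\nu$ has depth $c(s)$, so $Y_\nu$ is synchronous.

## 4 Rule Systems and Temporal Guards

Both extensions of the fixed-point theorem in [10, Sects. 5.3, 6.1] have the same symmetry.

### 4.1 Rules with Negative Premisses

Let $R$ be a set of rules $(X,N)/y$ with positive premisses $X\subseteq U$, negative premisses $N\subseteq U$, and conclusion $y\in U$. The map

$$F_R(Y)=\{y\mid (X,N)/y\in R\text{ for some }X\subseteq Y_\mu\text{ and }N\subseteq U\setminus Y_\nu\}$$

is monotone, since both $Y_\mu$ and $U\setminus Y_\nu$ grow with $Y$. The must/can operator of [10] is $\check R(Y)=(F_R(Y),F_R(Y^*))$, so Proposition 1 gives:

**Corollary 1.** *$\check R$ is a monotone operator on the consistent pairs over $U$ and has a least fixed point among them.*

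### 4.2 CTLK Guards

CTLK adds formulae $\mathsf E\pi$, where $\pi$ is $\mathsf X\psi$, $\mathsf G\psi$, or $\psi_1\mathbin{\mathsf U}\psi_2$. An infinite path satisfies "next", "always", and "until" in the usual sense, once we specify at which states their arguments count as true. Ordinarily, $T,s\models\mathsf E\pi$ if some infinite $T$-path from $s$ satisfies $\pi$.

In [10], existential path quantifiers range over the lower bound, and the universal ones arising from their negations over the upper bound. In terms of our table this reads:

- $Y,s\models_{\mathrm p}\mathsf E\pi$ iff some infinite $Y_\mu$-path from $s$ satisfies $\pi$, counting an argument as true where $Y$ satisfies it positively.
- $Y,s\models_{\mathrm n}\mathsf E\pi$ iff no infinite $Y_\nu$-path from $s$ satisfies $\pi$, counting an argument as true where $Y$ does not satisfy it negatively.

**Corollary 2.** *Lemma 1 and Theorem 1 also hold for CTLK formulae and guards.*

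## 5 Conclusions and Future Work

Admitting inconsistent bounds reduces the must/can fixed-point theorem to the monotonicity of its "must" half and a symmetry between the two halves. Consistency then follows from the order. For synchronous programs with epistemic guards, a consistent fixed point is decided exactly when its upper bound is synchronous.

Approximation fixpoint theory also associates stable and well-founded fixed points with symmetric operators [5]. It would be worth determining which further knowledge-based programs these decide.

## A Symmetry and the Least Fixed Point

*Proof of Lemma 1.* We prove (a) and (b) together by induction on $\varphi$, for all pairs and states. For $p$ and $\mathrm{false}$, the two entries of the table are complementary and do not mention $Y$. For a conjunction, both claims follow from the induction hypothesis, (a) by De Morgan's law.

*Case $\varphi=\neg\psi$.* Hypothesis (a), applied to $Y^*$, gives

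$$Y,s\models_{\mathrm n}\neg\psi\iff Y,s\models_{\mathrm p}\psi\iff Y^*,s\not\models_{\mathrm n}\psi\iff Y^*,s\not\models_{\mathrm p}\neg\psi .$$

If $Y\sqsubseteq Z$, then $Z^*\sqsubseteq Y^*$, so hypotheses (a) and (b) give

$$Y,s\models_{\mathrm p}\neg\psi\iff Y^*,s\not\models_{\mathrm p}\psi\implies Z^*,s\not\models_{\mathrm p}\psi\iff Z,s\models_{\mathrm p}\neg\psi .$$

*Case $\varphi=\mathsf K_a\psi$.* By hypothesis (a), $Y,s\models_{\mathrm n}\mathsf K_a\psi$ iff $Y^*,s'\not\models_{\mathrm p}\psi$ for some $s'\in E_a^{Y_\mu}(s)$. As $Y_\mu=(Y^*)_\nu$, this says $Y^*,s\not\models_{\mathrm p}\mathsf K_a\psi$. Claim (b) follows from hypothesis (b) and $E_a^{Z_\nu}(s)\subseteq E_a^{Y_\nu}(s)$. ∎

*Proof of Proposition 1.* If $Y\sqsubseteq Z$, then $F(Y)\subseteq F(Z)$ and, by (1), $F(Y^*)\supseteq F(Z^*)$. So $\Phi$ is monotone. If $Y$ is consistent, then $Y\sqsubseteq Y^*$, so $F(Y)\subseteq F(Y^*)$ and $\Phi(Y)$ is consistent.

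Following Knaster and Tarski [11], let $W$ be the meet of all pairs $Y$ with $\Phi(Y)\sqsubseteq Y$. Each such $Y$ satisfies $\Phi(W)\sqsubseteq\Phi(Y)\sqsubseteq Y$, whence $\Phi(W)\sqsubseteq W$. By monotonicity $\Phi(W)$ is itself one of these $Y$, whence $W\sqsubseteq\Phi(W)$. Thus $W$ is a fixed point, and by its definition the least one.

Finally, $\Phi(W^*)=(F(W^*),F(W))=\Phi(W)^*=W^*$. Since $W$ is least, $W\sqsubseteq W^*$, that is, $W$ is consistent. ∎

*Proof of Theorem 1.* (a), (b) Put $F(Y)=(\Gamma^Y)_\mu$. This map is monotone by Lemma 1(b) and the monotonicity of $S_\omega$. Lemma 1(a) turns the second line of (2) into $F(Y^*)$. Hence $\Gamma^Y=(F(Y),F(Y^*))$, and Proposition 1 applies. Its fixed point is consistent and least among all fixed points, so also among the consistent ones.

(c) For $Y=(T,T)$ we have $Y^*=Y$, so $\models_{\mathrm n}$ is the complement of $\models_{\mathrm p}$ by Lemma 1(a). On $S_\omega(T)$, the clauses for $\models_{\mathrm p}$ are then precisely those defining $T,s\models\varphi$. Therefore

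$$\Gamma^{(T,T)}=(\Gamma^T,\Gamma^T), \tag{3}$$

and $T$ is a solution iff $(T,T)$ is a fixed point. Every solution thus satisfies $\mu\Gamma\sqsubseteq(T,T)$, which gives the stated inclusions. If $\mu\Gamma$ is decided, its common component is a solution by (3), and the inclusions allow no other.

(d) The property $Y\sqsubseteq\Gamma^Y\sqsubseteq\mu\Gamma$ holds for the least pair $V_0$. By monotonicity it is preserved under $Y\mapsto\Gamma^Y$ and under joins. So the $V_\alpha$ ascend and stay below $\mu\Gamma$. They are consistent because $V_\alpha\sqsubseteq\mu\Gamma\sqsubseteq(\mu\Gamma)^*\sqsubseteq V_\alpha^*$. Since the pairs form a set, $V_\alpha=V_{\alpha+1}$ for some $\alpha$. This is a fixed point below $\mu\Gamma$, and hence equals $\mu\Gamma$. ∎

## B Synchronous Upper Bounds

*Proof of Proposition 2.* Let $Y_\nu$ be synchronous and put $D_k=S_k(Y_\nu)$. Suppose that $D_k\subseteq S_\omega(Y_\mu)$, as is the case for $k=0$. For $s\in D_k$, synchronicity gives $E_a^{Y_\nu}(s)\subseteq D_k$. Together with $D_k\subseteq S_\omega(Y_\mu)\subseteq S_\omega(Y_\nu)$, this yields

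$$E_a^{Y_\mu}(s)=E_a^{Y_\nu}(s)\subseteq D_k .$$

By induction on $\varphi$, it follows that $Y,s\models_{\mathrm p}\varphi$ iff $Y,s\not\models_{\mathrm n}\varphi$ for all $s\in D_k$. Indeed, the propositional cases are read off the table, and the two clauses for $\mathsf K_a$ quantify dually over the same subset of $D_k$.

By (2) and $Y=\Gamma^Y$, the relations $Y_\mu$ and $Y_\nu$ therefore have the same transitions starting in $D_k$. In particular $D_{k+1}\subseteq S_\omega(Y_\mu)$, so the argument applies to every $k$. Again by (2), every transition of $Y_\nu$ starts in some $D_k$. Hence $Y_\mu=Y_\nu$.

Conversely, if $Y=(T,T)$, then $T=\Gamma^T$ by (3), and $T$ is synchronous whenever $\Gamma$ is. ∎

## C Temporal Guards

*Proof of Corollary 2.* The induction for Lemma 1 gains one case.

*Case $\varphi=\mathsf E\pi$.* By hypothesis (a), an argument of $\pi$ fails to be negatively satisfied by $Y$ exactly where it is positively satisfied by $Y^*$. Since $Y_\nu=(Y^*)_\mu$, the clause for $Y,s\models_{\mathrm n}\mathsf E\pi$ is the negation of that for $Y^*,s\models_{\mathrm p}\mathsf E\pi$. This proves (a).

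For (b), a witnessing $Y_\mu$-path is also a $Z_\mu$-path. By hypothesis (b), the sets of states where the arguments count as true can only grow. As $\mathsf X$, $\mathsf G$, and $\mathsf U$ are monotone in these sets, the path remains a witness.

The proof of Theorem 1 carries over unchanged. For (3), note that $T$-paths starting in $S_\omega(T)$ stay there, so that over $(T,T)$ the positive clause for $\mathsf E\pi$ is the ordinary one. ∎
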